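# Non-negative Polynomials Are Sums of Squares of Differentiable Rational Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lower bounds for polynomial and rational functions are certified by sums of squares of rational functions. It is classical that these functions can be chosen continuous. We prove that every non-negative polynomial on $\mathbf R^n$ is a finite sum of squares of rational functions that are continuously differentiable, have locally Lipschitz gradients, and are regular wherever the polynomial is positive. For $n\ge4$, two continuous derivatives cannot in general be achieved. More generally, every non-negative rational function of class $C^{3,1}$ is a sum of squares of rational functions of class $C^{1,1}$. Thus the Fefferman–Phong decomposition can be carried out inside the field of rational functions.

*2020 Mathematics Subject Classification:* 14P99, 11E25, 26C15, 90C30.

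*Keywords and Phrases:* Hilbert's 17th problem, rational functions, sums of squares, regulous functions, global optimization.

## 1 Introduction

Jibetean [14] showed that a rational function $p/q$ in lowest terms is bounded from below only if $q$ has constant sign. If $q\ge0$, its infimum is the largest $\alpha$ for which $F=p-\alpha q$ is non-negative. By Artin's theorem [1], this non-negativity has a certificate $G^2F=\sum s_i^2$, and [14] leaves open how $G$ should be chosen. The choice matters, since the functions $s_i/G$ can be discontinuous. We ask how smooth a good choice can make them.

For $n\le2$ one can take $G$ without real zeros. For $n\ge3$ there are polynomials with *bad points*, at which every admissible $G$ vanishes [9], [4]. Kreisel observed that Stengle's Positivstellensatz [16] nevertheless makes the functions $s_i/G$ continuous. This is one of the origins of the theory of regulous functions [11]. Differentiable squares have been studied in [12], [3] and [2]. Banecki and Kowalczyk [3] showed that, for $k\ge1$ and $n\ge2$, a non-negative rational function of class $C^k$ need not be a sum of squares of such functions. The positive results we know of assume low dimension or flatness at the zeros. To our knowledge, continuity was the best regularity available for general polynomials in three or more variables.

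More is known if rationality is given up. Fefferman and Phong [10] proved that a non-negative function of class $C^{3,1}$ is a sum of squares of functions of class $C^{1,1}$; see also [13], [6]. Class $C^2$ is impossible in general, even for polynomials [7]. Their construction uses compactly supported cut-offs, square roots and implicit functions, none of which is rational.

In this paper we show that one decomposition can satisfy the conclusions of both Artin and Fefferman–Phong. Every non-negative rational function of class $C^{3,1}$, and in particular every non-negative polynomial, is a sum of squares of rational functions of class $C^{1,1}$ (Theorem 3.1). We do not bound the degrees or the number of squares.

Our induction follows the plan of [10], and Lemma 3.2 is the standard estimate from that proof. Comparing lowest order terms in a sum of squares is a classical device, used for instance in [9]. Lemma 2.4 is a rational analogue of the regularized distance [15]. The main new tool is a form of Artin's theorem with estimates on derivatives, which replaces square roots. Implicit functions are replaced by one damped Newton step followed by a rational smoothing.

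Section 2 develops these tools and Section 3 proves the main theorem. Section 4 applies it to rational optimization. Section 5 contains an explicit certificate and shows that the regularity is optimal. Section 6 lists what remains open.

## 2 Preliminary results

A rational function is *regular* at $x$ if its reduced denominator does not vanish at $x$. It is *of class $C^{k,1}$* on an open set if it extends there to a $C^k$ function with locally Lipschitz derivatives of order $k$. We write $\nabla^lf$ for the array of derivatives of order $l$. For a finite vector $g$, $|g|^2$ is the sum of the squares of its entries.

Inequalities are required at *generic* points, that is, outside some algebraic hypersurface. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the point, and $A\asymp B$ if also $B\lesssim A$. The letter $c$ denotes small positive constants.

We use two classical facts. First, a non-negative rational function is a sum of squares of rational functions [1]. Second, a non-negative polynomial $P$ satisfies $\sigma P=P^{2m}+\tau$ with sums of squares of polynomials $\sigma,\tau$ [16]. Hence

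$$P=\frac{\sigma P^2(P^{2m}+\tau)}{(P^{2m}+\tau)^2}\tag{1}$$

is a sum of squares of rational functions that are regular where $P\ne0$.

For a polynomial $P$ and a multi-index $a$, put $P_a=\partial^aP/a!$. Equivalence of norms gives

$$\|P\|_r:=\max_a|P_a(x)|\,r^{|a|}\asymp\sup_{B(x,r)}|P|,\tag{2}$$

with constants depending only on $n$ and a bound on the degree.

**Lemma 2.1** *Let $f$ be rational, with $\nabla^{k+1}f$ bounded on an open convex set. Then $f$ is of class $C^{k,1}$ there, and the bound controls the Lipschitz constant of $\nabla^kf$.*

**Proof**
Join two regular points by a segment. On it, a derivative of order $k$ is a univariate rational function with bounded derivative. It therefore has no pole and satisfies the Lipschitz estimate. The same argument then shows that the lower derivatives are locally Lipschitz. All of them extend continuously, and the integral relations between them pass to the limit. □

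For generically positive functions $\rho$ and $w$, let

$$S^k_\rho(w)=\{f\in\mathbf R(x):\ |\nabla^lf|\lesssim w\rho^{-l}\ \text{ for }0\le l\le k\}.$$

We call $\rho$ a *scale of order* $k\ge1$ if $\rho^M$ is rational for some even $M>0$ and $|\nabla^l\rho|\lesssim\rho^{1-l}$ for $l\le k$. The argument of Lemma 2.1 shows that a scale is Lipschitz. Thus $\rho(y)\asymp\rho(x)$ when $|y-x|\le c\rho(x)$. The product and chain rules give the following.

- **(R1)** $S^k_\rho(w)S^k_\rho(w')\subset S^k_\rho(ww')$. If $f\in S^k_\rho(w)$ and $|f|\gtrsim w$, then $1/f\in S^k_\rho(1/w)$.
- **(R2)** Let $E,\sigma\in S^k_\rho(1)$, with $\sigma\ne0$ and $|E|^{L_0}\lesssim|\sigma|$ for some $L_0$. Then $E^L/\sigma\in S^k_\rho(1)$ for all large $L$.
- **(R3)** Let $\rho$ be a scale of order $k$, let $0\ne\chi\in S^k_\rho(1)$ be non-negative, and let $B\ge1$ be a rational number. Then $\mu=\chi^B\rho$ is a scale of order $k$, $\chi\in S^k_\mu(\chi)$, and $S^k_\rho(w)\subset S^k_\mu(w)$.

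Part (a) of the next theorem says that rational squares can obey the same estimates as a square root. Part (b) treats a second derivative, which need not be non-negative.

**Theorem 2.2** *Let $\rho$ be a scale of order $k$ and let $f\ne0$ be a non-negative rational function.*

*(a) If $f\in S^k_\rho(f)$, then $f=|g|^2$ for a vector $g$ with entries in $S^k_\rho(\sqrt f)$.*

*(b) Suppose that $k=2$, that $\rho^4$ is rational, that $f\in S^4_\rho(\rho^4)$ and that $|\nabla f|\lesssim\rho\sqrt f$. Fix $j$ with $\partial_j^2f\ne0$, and put $t=f/\rho^4$ and $\kappa=(\partial_j^2f)^2/\rho^4$. Then*

$$|g|^2=(\kappa^A+tE)\,\partial_j^2f$$

*for some even $A\ge2$, some $E\in S^2_\rho(1)$ and some vector $g$ with entries in $S^2_\rho(\rho)$.*

**Proof**
Write $S=S^k_\rho$. We treat both cases together.

- In case (a), put $\nu=0$, $w=\varphi=f$, $\kappa=1$, $t=0$ and $j=1$.
- In case (b), put $\nu=1$, $w=\rho^4$ and $\varphi=\frac12\partial_j^2f$.

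Let $\gamma=\varphi\rho^{2\nu}/w$. Then $\gamma=1$ in case (a) and $\kappa=4\gamma^2$ in case (b). In both cases $t,\kappa\in S(1)$ and $\kappa/\varphi\in S(\rho^{2\nu}/w)$. For $|h|\le c$ we have

$$\frac{f(x+\rho h)}{w}=\gamma h_j^{2\nu}+O\Big(\sqrt t+|h_j|^{2\nu+1}+\sum_{i\ne j}|h_i|\Big),\tag{3}$$

where $\rho,w,\gamma,t$ are evaluated at $x$. In case (a) this follows by integrating $\nabla\log f$ along a segment. In case (b) it is Taylor's formula.

*Step 1: differentiating Artin's identity.* Choose a polynomial $D\ne0$ and a vector of polynomials $N$ with $fD^2=|N|^2$. Put

$$\delta^M=\sum_aD_a^M\rho^{M|a|},\qquad d_a=\frac{D_a\rho^{|a|}}{\delta},\qquad n_a=\frac{N_a\rho^{|a|}}{\delta\sqrt w}.$$

Then $\sum d_a^M=1$, and the $n_a$ are bounded by (2) and (3). Derivatives of Taylor coefficients are multiples of other Taylor coefficients. Hence

$$D_a\in S(\delta\rho^{-|a|}),\qquad N_a\in S(\delta\sqrt w\rho^{-|a|}),\qquad \delta^{-M}\in S(\delta^{-M}).\tag{4}$$

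Take an integer $Z\ge3$ larger than $\deg D+1$ and $\deg N$. Let $W_j=1$, and let the other $W_i$ be $Z,\dots,Z^{n-1}$. The numbers $W\cdot a$ are distinct for multi-indices with entries below $Z$. We order these multi-indices by $W\cdot a$. For $|a|\le\deg D$ put

$$a'=a+\nu e_j,\qquad m=W\cdot a',\qquad \varepsilon_a=\sqrt t+\max_{b<a}|d_b|,$$

an empty maximum being zero. We claim that

$$\big|\,|n_{a'}|^2-\gamma d_a^2\,\big|\lesssim\varepsilon_a^{1/(2m+1)}.\tag{5}$$

To see this, substitute $h_i=s^{W_i}$ in $fD^2=|N|^2$ at the point $x+\rho h$. By (3), the polynomial $n(s)=\sum n_bs^{W\cdot b}$ satisfies

$$|n(s)|^2-\gamma d_a^2s^{2m}=O(\varepsilon_a+s^{2m+1}),\qquad 0\le s\le c.$$

Take $0<\eta\le c$ with $\varepsilon_a\lesssim\eta^{2m+1}$. On $[0,\eta]$ the left side is $O(\eta^{2m+1})$, so its coefficient of $s^{2m}$ is $O(\eta)$. Also $|n(s)|\lesssim\eta^m$ there, so the coefficients of $n(s)$ of order below $m$ are $O(\eta)$. Thus the coefficient of $s^{2m}$ in $|n(s)|^2$ is $|n_{a'}|^2+O(\eta)$. Taking $\eta\asymp\varepsilon_a^{1/(2m+1)}$, or $\eta\to0$ if $\varepsilon_a=0$, proves (5).

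Now define the rational functions

$$g_a=\kappa\,\delta^{-M}\rho^{M|a|}D_a^{M-1}N_{a'},\qquad X_a=(\kappa d_a^M)^2,\qquad E_a=|g_a|^2/\varphi-X_a.$$

By (4), the entries of $g_a$ lie in $S(\sqrt w\rho^{-\nu})$, and $X_a$ is a square in $S(1)$. Since $\kappa/\varphi\in S(\rho^{2\nu}/w)$, we also have $E_a\in S(1)$. Finally,

$$E_a=\frac{\kappa^2}{\gamma}\,d_a^{2M-2}\big(|n_{a'}|^2-\gamma d_a^2\big),\qquad\text{so}\qquad |E_a|^{2m+1}\lesssim\kappa\varepsilon_a.\tag{6}$$

*Step 2: absorbing the errors.* Let $\Sigma$ be the set of sums of squares in the ring $S(1)$. Let $\mathcal A$ consist of the elements of $S(1)$ of the form $|g|^2/\varphi+tE$, where $E\in S(1)$ and $g$ has entries in $S(\sqrt w\rho^{-\nu})$. The set $\mathcal A$ is closed under addition and under multiplication by $\Sigma$, and it contains $X_a+E_a$. Moreover:

$(*)$ If $\sigma\in\Sigma\cap\mathcal A$, $E\in S(1)$ and $|E|^{L_0}\lesssim\sigma$ for some $L_0$, then $E^{2L}\in\mathcal A$ for large $L$.

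Indeed, either $\sigma=E=0$, or $E^{2L}=(E^L/\sigma)^2\sigma\cdot\sigma$ and (R2) applies.

We run through the indices $a$ in increasing order, keeping an element $\sigma\in\Sigma\cap\mathcal A$ that dominates a power of $\kappa\varepsilon_a$. For the first index take $\sigma=t^2$. Given $\sigma$ for the index $a$, we have $E_a^{2L}\in\mathcal A$ for large $L$, by (6) and $(*)$. Therefore

$$X_a^{2L-1}(X_a+E_a)+E_a^{2L}\in\mathcal A.$$

This is a positive definite binary form in $X_a,E_a$, because $1+s+s^{2L}>0$ on $\mathbf R$. It therefore belongs to $\Sigma$ and dominates $X_a^{2L}$. Adding it to $\sigma$ gives the element needed for the next index.

After the last index, $\sigma$ dominates a power of $\kappa\max_a|d_a|\asymp\kappa$. By $(*)$, a positive even power of $\kappa$ lies in $\mathcal A$. This is the assertion in both cases. □

**Corollary 2.3** *A non-negative rational function $f$ is a sum of squares of Lipschitz rational functions if and only if $\sqrt f$ is Lipschitz.*

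**Proof**
For $f\ne0$, apply Theorem 2.2(a) with $k=1$ and $\rho=\sqrt f$, and then Lemma 2.1. The converse is clear. □

The remaining lemmas provide a rational substitute for mollification.

**Lemma 2.4** *For every scale $\lambda$ of order $1$ there is a scale $\tilde\lambda\asymp\lambda$ of order $4$.*

**Proof**
Write $\lambda^M=P/Q$. By (2),

$$\|P\|_r\asymp\lambda^M\|Q\|_r\qquad\text{for }0<r\le c\lambda.\tag{7}$$

For each pair $(a,b)$ with $|a|=|b|$ and $Q_aP_b\ne0$, define $\mu=|P_b/Q_a|^{1/M}$ and a rational function $\theta\le1$ by

$$\frac1\theta=\sum_e\Big[(P_e/P_b)^{2M}+(Q_e/Q_a)^{2M}\Big]\mu^{2M(|e|-|a|)}.$$

At each generic point some pair has $\mu\asymp\lambda$ and $\theta\gtrsim1$. Indeed, the degree of a maximal term in $\|P\|_r$ or $\|Q\|_r$ is non-decreasing in $r$. So for any fixed $K$ there is an interval $[r,Kr]\subset(0,c\lambda]$, with $r\asymp\lambda$, on which the two maxima are attained at fixed indices $b$ and $a$. For large $K$, (7) forces $|a|=|b|$. Then $\mu\asymp\lambda\asymp r$, and maximality gives $\theta\gtrsim1$.

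Every pair satisfies $\theta\lambda\lesssim\mu$. This is clear if $\mu>c\lambda$. Otherwise (7) at $r=\mu$ gives $\lambda^M\lesssim\mu^M/\theta$.

We have $|P_e|\le\theta^{-1}|P_b|\mu^{|b|-|e|}$ for all $e$, and likewise for $Q$. Differentiation therefore gives, for $l\le4$,

$$|\nabla^l(\theta^L\mu^{-2M})|\lesssim\theta^{L-C}\mu^{-2M-l},$$

with $C$ independent of $L$. For large $L$ the right side is $\lesssim\lambda^{-2M-l}$. Define $\tilde\lambda^{-2M}$ as the sum of $\theta^L\mu^{-2M}$ over all pairs. □

**Lemma 2.5** *Let $r$ be a scale of order $4$, with $r^M$ rational, and let $f$ be rational. There is a rational function $f^\sharp$, regular wherever $r^M$ is regular and non-zero, such that for all polynomials $P$ of degree at most $3$,*

$$|\nabla^l(f^\sharp-P)(x)|\lesssim r(x)^{-l}\sup_{B(x,r(x))}|f-P|,\qquad l\le4.$$

*The constants do not depend on $P$. For $l=0$ the constant does not depend on $r$ either.*

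**Proof**
Write $f=N/D$ and let $m=\max(\deg N,\deg D+3)$. Consider the matrix $(D_{a-b})$, with rows $|a|\le m$ and columns $|b|\le3$. It represents multiplication of cubics in $h$ by $D(x+h)$.

For a set $I$ of rows, as many as there are columns, let $\Delta_I$ be the corresponding minor. Let $\Delta_I'$ be the same minor with the column $b=0$ replaced by $(N_a)$. Put $|I|=\sum_{a\in I}|a|$ and

$$f^\sharp=\frac{\sum_I\Delta_I'\Delta_I^{M-1}r^{M|I|}}{\sum_I\Delta_I^Mr^{M|I|}}.$$

This expression is linear in $N$. It equals $P$ when $N=DP$, because then $\Delta'_I=P\Delta_I$.

The rescaled matrix $(D_{a-b}r^{|a|-|b|}/\|D\|_r)$ represents multiplication by a polynomial whose largest coefficient has modulus one. Such a map is injective. By compactness, its largest maximal minor is bounded below in modulus, in terms of $n$ and $m$. This holds at every point where $r>0$, which gives the regularity of $f^\sharp$.

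We also have

$$|\nabla^lD_a|\lesssim\|D\|_r\,r^{-|a|-l},\qquad |\nabla^lN_a|\lesssim\|N\|_r\,r^{-|a|-l}.$$

Together with the lower bound on the minors, these give $|\nabla^lf^\sharp|\lesssim r^{-l}\|N\|_r/\|D\|_r$. For $l=0$ no derivative of $r$ enters. Apply this estimate to $N-DP$ in place of $N$, and use (2). □

From now on, a function is called *decomposable* if it is a finite sum of squares of rational functions with bounded second derivatives.

**Lemma 2.6** *Let $\mu$ be a scale of order $2$ with $\mu^4$ rational, and let $R\gtrsim\mu^4$ be rational. Suppose that for generic $x$ there is a polynomial $P_x$ of degree at most $3$ with*

$$|\nabla^2(R-P_x)|\lesssim\mu(x)^2\quad\text{on }B(x,c\mu(x)).$$

*Then there is a rational $\tilde R\asymp R$ such that $\nabla^4\tilde R$ is bounded, $|\nabla^2(R-\tilde R)|\lesssim\mu^2$, and $R-\tilde R$ is decomposable.*

**Proof**
Choose a constant $\eta>0$ with $\eta\mu^4\le R/2$, and put $f=R-\eta\mu^4$. Then $f$ satisfies the same Hessian estimate. After adjusting the affine part of $P_x$, we have $|f-P_x|(x+h)\lesssim\mu(x)^2|h|^2$ on the ball.

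Let $\tilde R=f^\sharp$, formed at the scale $\varepsilon\tilde\mu$, with $\tilde\mu$ from Lemma 2.4 and $\varepsilon$ a small constant. Lemma 2.5 gives $|\tilde R-f|\lesssim\varepsilon^2\mu^4$, uniformly in $\varepsilon$. Fix $\varepsilon$ so that $|\tilde R-f|\le\eta\mu^4/2$. Then $R/4\le\tilde R\le R$ and $R-\tilde R\asymp\mu^4$.

Lemma 2.5 also gives $|\nabla^l(\tilde R-P_x)(x)|\lesssim\mu^{4-l}$ for $l\le4$. Thus $\nabla^4\tilde R$ is bounded and $R-\tilde R\in S^2_\mu(\mu^4)$. By Theorem 2.2(a), $R-\tilde R$ is a sum of squares of elements of $S^2_\mu(\mu^2)$. These have bounded second derivatives. □

## 3 A differentiable decomposition

**Theorem 3.1** *Let $H$ be a non-zero polynomial and let $U=\{x\in\mathbf R^n\mid H(x)\ne0\}$; the case $U=\mathbf R^n$ is included. Let $F$ be a non-negative rational function of class $C^{3,1}$ on $U$. Then*

$$F=g_1^2+\dots+g_m^2$$

*for some rational functions $g_i$ of class $C^{1,1}$ on $U$. They can be chosen regular at every point of $U$ at which $F$ is regular and positive.*

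We first treat functions with bounded fourth derivatives.

**Lemma 3.2** *Let $F\ge0$ be rational with $\nabla^4F$ bounded, and put $\rho^4=F+\sum_j(\partial_j^2F)^2$. Then*

$$\nabla^2F\succeq-C\sqrt F\,I,\qquad |\nabla^lF|\lesssim\rho^{4-l}\quad(l\le4),\qquad|\nabla F|\lesssim\rho\sqrt F.$$

*If $\partial_i^2F\lesssim\sqrt F$, then $F(x+se_i)\lesssim F(x)+s^4$ for all $x$ and $s$.*

**Proof**
By Lemma 2.1, Taylor's formula applies and gives

$$0\le F(x+h)+F(x-h)\le2F+h^T\nabla^2F\,h+C|h|^4.$$

Taking $h=se_i$ proves the last statement. Taking $|h|=F^{1/4}$ proves the lower bound on the Hessian. A positive semi-definite matrix is controlled by its diagonal, so $|\nabla^2F|\lesssim\rho^2$.

It follows that $F\lesssim\rho(x)^4$ on $B(x,\rho(x))$. The cubic Taylor polynomial at $x$ then satisfies the same bound in modulus, and (2) gives $|\nabla^lF|\lesssim\rho^{4-l}$.

Finally, $0\le F+\nabla F\cdot h+C\rho^2|h|^2$ for $|h|\le\rho$. Take $|h|=\sqrt F/\rho$. □

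**Proposition 3.3** *A non-negative rational function $F$ with bounded fourth derivatives is decomposable.*

**Proof**
Assume $F\ne0$. Call a direction $i$ *flat* for $F$ if $\partial_i^2F\lesssim\sqrt F$. Let $J$ be the set of flat directions. We use descending induction on its size. Put

$$\rho^4=F+\sum_{j\notin J}(\partial_j^2F)^2,\qquad t=\frac F{\rho^4},\qquad\kappa_j=\frac{(\partial_j^2F)^2}{\rho^4},\qquad\lambda=\frac{\sqrt F}\rho.$$

For $i\in J$ we have $|\partial_i^2F|\lesssim\sqrt F$, so Lemma 3.2 holds with this $\rho$. It shows that $\rho$ is a scale of order $2$ and that $t,\kappa_j\in S^2_\rho(1)$. It also gives $F\in S^2_\lambda(F)$. Since $\lambda\le\rho$, the function $\lambda$ is a scale of order $2$ as well. Note that

$$t+\sum_{j\notin J}\kappa_j=1,\qquad\lambda^4=tF=t^2\rho^4.$$

If all directions are flat, then $\rho^4=F$ and Theorem 2.2(a) finishes the proof.

Otherwise fix $j\notin J$. Write $\kappa=\kappa_j$, and denote $\partial_j$ by a prime. The symbols $\lesssim_\kappa$ and $O_\kappa$ allow an extra factor $\kappa^{-C}$ for some $C$. Let $T(w)$ be the set of rational $f$ with $|\nabla^lf|\lesssim_\kappa w\rho^{-l}$ for $l\le2$. If $f\in T(w)$, then $\kappa^Lf\in S^2_\rho(w)$ for large $L$.

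Put $r=c|F''|/\rho=c\sqrt\kappa\,\rho$. For small $c$, both $F''$ and $\rho$ stay between $\frac12$ and $\frac32$ times their central values on the ball $B_x=B(x,r(x))$. Thus $\kappa(y)\asymp\kappa(x)$ and $r(y)\ge r(x)/3$ for $y\in B_x$.

*Step 1: a damped Newton step.* Take $g,A,E$ from Theorem 2.2(b). For a constant $K\ge\max(1,\sup|E|)$ put

$$\psi=\frac{\kappa^A}{\kappa^A+Kt},\qquad m=\frac{\psi^2|g|^2}{\kappa^A(F'')^2},\qquad Y(x)=x-mF'e_j.$$

Then $\psi\in T(1)$, and $m$ is a sum of squares of elements of $T(\rho^{-1})$. Since $mF''=\psi^2(1+tE/\kappa^A)$, we have

$$|mF''|\le\psi\le1,\qquad|1-mF''|\lesssim_\kappa t,\qquad t/2\le1-\psi^2\lesssim_\kappa t,\qquad1\lesssim_\kappa\psi.\tag{8}$$

By Lemma 3.2,

$$|mF'|\lesssim\frac{\rho\,\psi\sqrt t}{\sqrt\kappa}\le\frac{\rho\sqrt\kappa}{\sqrt K},\tag{9}$$

with a constant independent of $K$. Fix $K$ so large that $|mF'|\le r/6$.

The reduced numerator and denominator of $F$ have no common zero on a generic line parallel to $e_j$. Since $F$ is locally bounded, it is regular along such a line. The map $Y$ preserves these lines, so $F\circ Y$ is rational. Taylor's formula gives

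$$F\circ Y=F-m\beta(F')^2,\qquad\beta=1-m\int_0^1(1-s)F''(x-smF'e_j)\,ds.$$

The function $\beta$ is rational, and $\frac14\le\beta\le\frac74$ by (8). Since $mF'\in T(\rho)$, the chain rule gives $\beta\in T(1)$. Hence $\beta\in S^2_{\kappa^B\rho}(\beta)$ for large $B$. By (R3) and Theorem 2.2(a), $\beta$ is a sum of squares of elements of $T(1)$.

It follows that $u=\psi^2m\beta$ is a sum of squares of elements of $T(\rho^{-1})$. Put

$$R=F-u(F')^2=(1-\psi^2)F+\psi^2\,F\circ Y.$$

By (8),

$$\lambda^4/2\le R\le F,\qquad F\circ Y\lesssim_\kappa R\lesssim_\kappa F\circ Y+\lambda^4.\tag{10}$$

*Step 2: growth of the remainder.* Let $y$ be generic, and let $z\in B_y$ lie on the line through $y$ parallel to $e_j$. We claim that

$$F(Y(y))\le F(z)+O_\kappa(\lambda(y)^4).\tag{11}$$

If $F''(y)<0$, then $\kappa\lesssim t$ by Lemma 3.2. Hence $F(Y(y))\le F(y)\lesssim\lambda^4/\kappa$.

If $F''(y)>0$, then $F''\ge F''(y)/2$ on $B_y$. Therefore

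$$F(z)\ge F(Y(y))-F'(Y(y))^2/F''(y).$$

By (8) and the first inequality in (9),

$$F'\circ Y=F'(1-mF'')+O(\rho|mF'|^2)=O_\kappa(\rho^3t).$$

Thus $(F'\circ Y)^2/F''=O_\kappa(\rho^4t^2)$, which proves (11).

Now let $i\in J\cup\{j\}$, $|s|\le r(x)/6$ and $y=x+se_i$. Take $z=Y(x)+se_i$ if $i\in J$, and $z=Y(x)$ if $i=j$. In both cases $z-y$ is parallel to $e_j$ and $|z-y|\le r(x)/3\le r(y)$. Lemma 3.2 gives $F(z)\lesssim F(Y(x))+s^4$. Since $\lambda$ is Lipschitz, (10) and (11) yield

$$R(x+se_i)\lesssim_\kappa R(x)+s^4.\tag{12}$$

For generic $x$, this holds for all but finitely many such $s$.

*Step 3: a rational partition of unity.* Carry out Steps 1 and 2 for every $j\notin J$, writing $u_j$ for $u$. For a large integer $L$ put

$$\Omega=t^{2L}+\sum_{j\notin J}\kappa_j^{2L},\qquad\omega_0=t^{2L}/\Omega,\qquad\omega_j=\kappa_j^{2L}/\Omega.$$

Then $\Omega\asymp1$, and $1/\Omega=\Omega/\Omega^2$ is a sum of squares in $S^2_\rho(1)$. We have

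$$F=\omega_0F+\sum_{j\notin J}\omega_ju_j(\partial_jF)^2+\sum_{j\notin J}R_j,\qquad R_j=\omega_j\big(F-u_j(\partial_jF)^2\big).\tag{13}$$

For large $L$, each middle term is a sum of squares of elements of $S^2_\rho(\rho^2)$, so it is decomposable.

By (R3), $\omega_0F=t^{2L+1}\rho^4/\Omega$ lies in $S^2_{t\rho}(\omega_0F)$. Theorem 2.2(a) writes it as a sum of squares of functions with second derivatives $O(t^{L-3/2})$. So it is decomposable for $L\ge2$.

It remains to treat each $R_j$. We return to the notation for a fixed $j$, so that $R_j=\omega_jR$. The exponents $C$ below do not depend on $L$.

*Step 4: approximation by cubics.* For generic $x$ there is a polynomial $P_x$ of degree at most $3$ such that

$$|\nabla^2(R_j-P_x)(x+h)|\lesssim\kappa^{2L-C}(\lambda^2+|h|^2),\qquad|h|<r(x),\tag{14}$$

where $\kappa$ and $\lambda$ are evaluated at $x$.

To prove this, divide $R_j$ by the number $\kappa(x)^{2L-C}$, with $C$ large. The result has the form $aF+b(F')^2$, where on $B_x$

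$$|\nabla^la|\lesssim\rho^{-l},\qquad|\nabla^lb|\lesssim\rho^{-2-l}\qquad(l\le2).$$

Let $a_1,b_1$ be the affine Taylor polynomials of $a,b$ at $x$. Let $q$ be the quadratic Taylor polynomial of $F'$ at $x$. Put $\xi=\lambda(x)+|h|$, so that $\xi\lesssim\rho$. At $x+h$, for $l\le2$, Lemmas 2.1 and 3.2 give

$$|\nabla^lF|\lesssim\rho^2\xi^{2-l},\qquad|\nabla^lF'|\lesssim\rho^2\xi^{1-l},\qquad|\nabla^l(F'-q)|\lesssim\xi^{3-l},$$

$$|\nabla^l(a-a_1)|\lesssim\rho^{-2}\xi^{2-l},\qquad|\nabla^l(b-b_1)|\lesssim\rho^{-4}\xi^{2-l}.$$

Hence the Hessians of $aF+b(F')^2$ and $a_1F+b_1q^2$ differ by $O(\xi^2)$. The latter function has fourth derivatives $O(1)$ on $B_x$. Its cubic Taylor polynomial, multiplied by $\kappa(x)^{2L-C}$, satisfies (14).

*Step 5: one more flat direction.* Let $i\in J\cup\{j\}$. The central second difference computes the second derivative of a cubic exactly. So (14) and $R_j\ge0$ imply

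$$\partial_i^2R_j(x)\le\frac{R_j(x+se_i)+R_j(x-se_i)}{s^2}+O\big(\kappa^{2L-C}(\lambda^2+s^2)\big).$$

Since $R\le\rho^4$, we can choose $s\asymp\sqrt\kappa\,R(x)^{1/4}$ with $s\le r(x)/6$. Then (10) and (12) give, after increasing $C$ and taking $L\ge C$,

$$\partial_i^2R_j\lesssim\kappa^{2L-C}\sqrt R\lesssim\kappa^L\sqrt R\asymp\sqrt{R_j}.\tag{15}$$

By (R3), $\mu=\kappa^{L/2}\lambda$ is a scale of order $2$. Its fourth power is rational, $\mu\lesssim r$, and $\mu^4\lesssim R_j$ by (10). For $L\ge C$, (14) gives the remaining hypothesis of Lemma 2.6.

We obtain $\tilde R_j\asymp R_j$ with bounded fourth derivatives, such that $R_j-\tilde R_j$ is decomposable. By (15),

$$\partial_i^2\tilde R_j\lesssim\sqrt{R_j}+\mu^2\lesssim\sqrt{\tilde R_j},\qquad i\in J\cup\{j\}.$$

So $\tilde R_j$ has more flat directions than $F$, and it is decomposable by induction. Every term of (13) is now decomposable. □

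**Proof of Theorem 3.1**
Assume $F\ne0$, and put $w=(1+|x|^2+H^{-2})^{-1}$. A rational function that is locally bounded on $U$ is $O(w^{-C})$ for some $C$. Indeed, the supremum of its modulus on the compact set $\{w\ge1/s\}$ is a semi-algebraic function of $s$, and so grows at most polynomially ([5], Section 2.6).

This applies to $F$, to $w$, and to their derivatives up to order $4$. Hence, for large $k$, the function $F_0=w^{2k}F$ is bounded together with its derivatives up to order $4$. By Proposition 3.3, $F_0=|g|^2$ with $\nabla^2g$ bounded. By Lemma 2.1, the vector $g/w^k$ proves the first assertion.

For the second assertion, write $F=N/D$ in lowest terms, and put

$$V=\{HND\ne0\},\qquad v=\big(1+|x|^2+(HND)^{-2}\big)^{-1}.$$

Applying (1) to $ND$ gives $F_0=|f|^2$ with $f$ regular on $V$. As above, $1/F_0$ and the derivatives of $f$ and $v$ up to order $4$ are $O(v^{-C})$. So for large $L$, the function $r=v^L$ is a scale of order $4$ and $r\lesssim\sqrt{F_0}$.

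Apply Lemma 2.5 at this scale to each entry of $g$, comparing with its affine Taylor polynomials. We obtain a vector $g^\sharp$, regular on $V$, with

$$|\nabla^l(g^\sharp-g)|\lesssim r^{2-l},\qquad l\le2.$$

Put $S=|g^\sharp|^2$ and $E=(S-F_0)/(S+F_0)$. Direct calculation gives

$$F_0=|(1-E)g^\sharp|^2+|Ef|^2,\tag{16}$$

and both vectors are regular on $V$.

Since $g$ and $\nabla^2g$ are bounded, so is $\nabla g$. Thus $S-F_0=(g^\sharp-g)\cdot(g^\sharp+g)$ and its gradient are $O(r)$, and its Hessian is $O(\sqrt{F_0})$. Consequently

$$|E|+|\nabla E|\lesssim v^{L-C},\qquad|\nabla^2E|\lesssim F_0^{-1/2}+v^{L-C},$$

with $C$ independent of $L$. Since $|g^\sharp|+|f|\lesssim\sqrt{F_0}$, both vectors in (16) have bounded second derivatives for large $L$. Divide them by $w^k$. □

## 4 Application to rational optimization problems

Let $p$ and $q$ be relatively prime polynomials, and suppose that

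$$\alpha^*=\inf\{p(x)/q(x)\mid x\in\mathbf R^n,\ q(x)\ne0\}$$

is finite. By [14, Proposition 3.1] we may assume $q\ge0$. The infimum need not be attained, and $p$ and $q$ may have common real zeros.

**Corollary 4.1** *A real number $\alpha$ satisfies $\alpha\le\alpha^*$ if and only if there are polynomials $G\ne0$ and $s_1,\dots,s_m$ such that*

- $G^2(p-\alpha q)=s_1^2+\dots+s_m^2$,
- *every real zero of $G$ is a zero of $p-\alpha q$,*
- *every $s_i/G$ is of class $C^{1,1}$ on $\mathbf R^n$.*

**Proof**
The identity implies $p-\alpha q\ge0$, and so $\alpha\le\alpha^*$. Conversely, apply Theorem 3.1 to $p-\alpha q$, and let $G$ be the product of the reduced denominators. □

The problem can also be written as a least squares problem with a locally Lipschitz Jacobian.

**Corollary 4.2** *There is a rational map $g$, of class $C^{1,1}$ on $\{q\ne0\}$, such that $p/q=\alpha^*+|g|^2$. On this set, the zeros of $g$ are exactly the global minimizers, and $g$ is regular at all other points. At every global minimizer,*

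$$\nabla^2(p/q)=2\,(Dg)^TDg,$$

*where $Dg$ is the Jacobian matrix.*

**Proof**
Apply Theorem 3.1 to $p/q-\alpha^*$ with $H=q$. At a zero $x$ of $g$ we have $g(x+h)=Dg(x)h+O(|h|^2)$, which gives the Hessian. □

## 5 Example

Consider the Choi–Lam form

$$F=w^4+x^2y^2+y^2z^2+z^2x^2-4xyzw.$$

Its minimum is $0$, but it is not a sum of squares of polynomials [8]. Completing the square in $z$ gives

$$(x^2+y^2)F=\big((x^2+y^2)z-2xyw\big)^2+x^2(w^2-y^2)^2+y^2(w^2-x^2)^2.$$

The resulting certificate has denominator $x^2+y^2$. It contains the square of $x^2(w^2-y^2)/(x^2+y^2)$, which is discontinuous.

Put $s=x^2+y^2+z^2$. Adding the three cyclic versions of the identity shows that $sF$ is a sum of squares. Now take

$$G=F+s(s+4w^2)=w^4+(xy-2zw)^2+(x^2+y^2)(z^2+4w^2)+s^2.$$

Both $G$ and $GF=F^2+(s+4w^2)sF$ are sums of squares. Hence $G^2F=\sum s_i^2$ with sextic forms $s_i$. As $G$ is a positive definite quartic, each $s_i/G$ is homogeneous of degree $2$ and regular away from the origin. Its second derivatives are bounded, so it is of class $C^{1,1}$.

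No certificate for $F$ is of class $C^2$, by the argument of [7]. Suppose that $F=\sum g_i^2$ with $g_i$ of class $C^2$ near the origin. Then each $g_i$ vanishes to second order there. Comparing terms of order four writes $F$ as a sum of squares of quadratic forms, which is impossible. Adding unused variables gives examples for all $n\ge4$.

For rational functions two variables suffice, as in [3]. The function $x^6/(x^2+y^2)$ is homogeneous of degree $4$ and of class $C^{3,1}$. If it were a sum of squares of $C^2$ functions, the same comparison would make it a polynomial. So $C^{1,1}$ cannot be replaced by $C^2$ in Theorem 3.1 for any $n\ge2$.

## 6 Conclusions

The denominator in Hilbert's 17th problem can always be chosen so that the functions being squared have locally Lipschitz gradients and are regular away from the zeros of the polynomial. For polynomials in at least four variables this is the best general regularity, even if arbitrary real functions are allowed. The decomposition into $C^{1,1}$ rational squares extends to all non-negative rational functions of class $C^{3,1}$.

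Two questions are left open. We do not know whether every non-negative polynomial in three variables is a sum of squares of rational functions of class $C^2$. Also, our construction invokes Artin's theorem repeatedly and gives no practical degree bound. Such a bound would be needed before these certificates could be sought by semi-definite programming.
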